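# ADMM for Maximum Consensus Estimation: A Worst-Case Sharp Penalty Threshold and a Convergent Adaptive Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the ADMM iteration that Le et al. proposed for maximum consensus estimation. Their theorem asserts convergence to a stationary point once the penalty $\rho$ exceeds an unspecified value. For closed convex inlier sets, we replace that value by an *explicit threshold*, which depends on the data and the starting point and is sharp in the worst case. Above it, all primal and dual iterates converge and the inlier labels become constant. The limit maximizes consensus over an open ball of radius $(\rho-\mu)^{-1/2}$, where $\mu$ is the regularization parameter. The rate is linear if the final inlier sets are polyhedral or share an interior point.

For polyhedral sets one threshold serves all initializations, whereas for $\ell_2$ quasi-convex residuals no such threshold need exist. For these residuals we give a penalty rule that converges from *every starting point and every initial penalty above $2\mu$*, after finitely many increases. With $\mu=0$, suitable parameters, and a condition limiting the outliers near an optimal estimate, the rule reaches a global optimum.

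## 1 Introduction

Many geometric estimation tasks in computer vision ask for the model that agrees with the most measurements. This maximum consensus problem is NP-hard [5], so a rough estimate is usually obtained by RANSAC [4] and then refined. Le et al. [1] proposed a deterministic refinement based on the Alternating Direction Method of Multipliers (ADMM). It works directly with the 0/1 loss, handles $\ell_2$ quasi-convex residuals, and treats the measurements in parallel. Theorem 1 of [1] states that, for sufficiently large $\rho$, successive differences vanish and the iteration converges to a stationary point of the augmented Lagrangian.

That theorem does not say how large $\rho$ must be, how fast the iterates converge, or how good the limit is. The last question matters because every estimate is a local minimizer of the outlier count [2].

**Contributions** We address these questions for closed convex inlier sets and $\rho>2\mu\ge0$.

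- Theorem 1 gives an explicit convergence condition for the unmodified fixed-penalty iteration. For $\mu=0$ it reads $\rho>\Gamma(\theta^0)^{-2}$, where $\Gamma$ is a distance defined in Sec. 2.2, and its constant is optimal. We also obtain finite identification of the consensus set, an optimality radius, and a linear rate when the final inlier sets are polyhedral or share an interior point.
- For polyhedral sets, Corollary 1 gives a threshold valid for all primal and dual initializations. Sec. 4.2 shows that this can fail for $\ell_2$ residuals.
- Theorem 2 removes the large-penalty hypothesis by means of an adaptive rule. It covers all semialgebraic inlier sets, including those of [1].
- Theorem 3 shows that, for $\mu=0$ and suitable parameters, this rule recovers all inliers of any estimate that satisfies a dominance condition.

**Related work** Other deterministic refinement schemes use complementarity constraints [2] or biconvex programming [3]. Standard analyses of non-convex ADMM control the multipliers through a smooth block [6, 7]. Here the smooth block controls only their mean. Lin et al. [8] dispense with a smooth last block, but need a Lipschitz loss and subtransversality. For the 0/1 loss of linear functions, Wang et al. [9] characterize the limit of an ADMM sequence when it exists. Zhang and Xiu [10] prove convergence, under further assumptions, of an augmented Lagrangian method with an inner solver.

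The closest arguments to ours are the local convergence proofs of Bauschke and Noll [11] and Dao and Tam [12]. They keep the iterates in a region where the convex theory [13] applies, and we borrow this idea. Their region is a ball in the product space, which for $N$ measurements costs a factor $\sqrt N$ in the admissible initial error. We track the outlier variables individually, which removes this factor and yields the sharp constant. Raising a penalty when a test fails is also a known device [7], although our test needs no smoothness. The stagewise proof of Theorem 3 resembles the peeling argument of [14].

## 2 Preliminaries

### 2.1 Maximum consensus

Measurement $i\in\{1,\dots,N\}$ is described by a nonempty closed convex inlier set $C_i\subseteq\mathbb R^m$. For the quasi-convex residuals of [1] and a threshold $\varepsilon>0$,

$$f_i(\theta)=\frac{\|a_i\theta+b_i\|}{c_i^T\theta+d_i},\qquad C_i=\{\theta:\|a_i\theta+b_i\|\le\varepsilon(c_i^T\theta+d_i)\}.\tag{1}$$

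Points where both numerator and denominator vanish are included in $C_i$, so that the sub-problems below attain their minima.

Let $P_i$ be the projection onto $C_i$ and $\delta_i$ the distance to $C_i$. Let $\Phi_i$ equal 0 on $C_i$ and 1 elsewhere. The consensus set of $\theta$ is $\mathcal I(\theta)=\{i:\theta\in C_i\}$, and the goal is to minimize $\sum_i\Phi_i(\theta)$.

### 2.2 Clearance

The *clearance* $\Delta(p)$ of an estimate $p$ is its distance to the nearest set that it misses. We write

$$\Delta(p)=\min_{j\notin\mathcal I(p)}\delta_j(p)\in(0,\infty],\qquad \Gamma(\theta)=\sup_p\big(\Delta(p)-\|\theta-p\|\big).$$

If $\|\theta-p\|<\Delta(p)$, then $\mathcal I(\theta)\subseteq\mathcal I(p)$. A lower bound on clearance is therefore a quantitative form of local optimality.

Suppose that all $C_i$ are polyhedra, as in linear regression. Call a nonempty intersection of their bounding hyperplanes a *flat*, counting $\mathbb R^m$ as one. There are finitely many flats, so there exist finite $\gamma>0$ and $\kappa\ge1$ such that, for every flat $F$ and bounding hyperplane $H$:

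- if $F\cap H=\emptyset$, then $\operatorname{dist}(F,H)\ge\gamma$;
- otherwise, $\operatorname{dist}(p,F\cap H)\le\kappa\operatorname{dist}(p,H)$ for all $p\in F$.

Any smaller positive $\gamma$ also works.

**Lemma 1** *For polyhedral sets, any $\theta$ and any $Q\ge1$, there is $p$ with*
$$\min\{\Delta(p),\gamma\}\ge Q\|\theta-p\|+\gamma(1+Q\kappa)^{-m}.$$

**Proof** Start with $p_0=\theta$ and $F_0=\mathbb R^m$, and put $h_k=Q\|\theta-p_k\|+\gamma(1+Q\kappa)^{-m}$. We maintain $p_k\in F_k$, $\dim F_k\le m-k$ and $h_k\le\gamma(1+Q\kappa)^{k-m}\le\gamma$.

If $\Delta(p_k)\ge h_k$, take $p=p_k$. Otherwise $p_k$ violates an inequality whose hyperplane $H$ lies at distance less than $h_k$. Thus $H$ meets $F_k$ without containing it. Let $F_{k+1}=F_k\cap H$, and let $p_{k+1}$ be the projection of $p_k$ onto it. Then $h_{k+1}\le(1+Q\kappa)h_k$. The dimension drops, so the process stops after at most $m$ steps. ∎

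## 3 Analysis of ADMM for Consensus Maximization

### 3.1 ADMM update

The augmented Lagrangian of [1] is

$$\mathcal L_\rho=\sum_i\big(\Phi_i(\theta_i)-\mu\|\theta_i\|^2\big)+N\mu\|\theta\|^2+\rho\sum_i\big(\|\theta_i-\theta+\lambda_i\|^2-\|\lambda_i\|^2\big).$$

Exact block minimization, followed by the multiplier step, gives

$$\begin{aligned}
\theta_i^{t+1}&\in\arg\min_x\ \Phi_i(x)-\mu\|x\|^2+\rho\|x-\theta^t+\lambda_i^t\|^2,\\
\theta^{t+1}&=\frac{\rho}{N(\rho+\mu)}\sum_i(\theta_i^{t+1}+\lambda_i^t),\\
\lambda_i^{t+1}&=\lambda_i^t+\theta_i^{t+1}-\theta^{t+1}.
\end{aligned}\tag{2}$$

These are the updates (9)–(11) of [1], to which its theorem refers. The closed form printed in [1, (16)] has $\rho-\mu$ where exact minimization gives $\rho+\mu$. Our convergence results allow ties to be broken arbitrarily.

Throughout, $\rho>2\mu\ge0$, and

$$r=\frac1{\sqrt{\rho-\mu}},\quad \alpha=\frac{\rho}{\rho+\mu},\quad \beta=\frac{\mu}{\rho-\mu},\quad \tau=\alpha(1-\beta),\quad q=\frac{(1+\beta)^{3/2}}{1-\beta}.$$

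Thus $0\le\beta<1$, and $\mu=0$ gives $\alpha=\tau=q=1$. Progress is measured by

$$e_t^2=\frac1N\sum_i\|\theta_i^{t+1}-\theta^t\|^2.$$

### 3.2 Detailed update steps

We drop the index $t$, mark the next iterate by $+$, and write $x_i=\theta_i^{t+1}$. A bar denotes the mean over $i$. For families of vectors, put $\langle w,z\rangle_N=\frac1N\sum_i\langle w_i,z_i\rangle$, with norm $\|\cdot\|_N$.

#### 3.2.1 $\theta_i$ update

Let $v_i=(1+\beta)(\theta-\lambda_i)$. Completing the square shows that $x_i$ minimizes $\Phi_i(x)+\|x-v_i\|^2/r^2$. Hence $x_i=P_iv_i$ if $\delta_i(v_i)<r$, and $x_i=v_i$ if $\delta_i(v_i)>r$. At equality, these two points are the minimizers. With $g_i=v_i-x_i$, we obtain

$$x_i\in C_i\quad\text{or}\quad\delta_i(x_i)\ge r,\tag{3}$$

$$\|g_i\|\le r,\qquad\langle g_i,x_i-p\rangle\ge0\quad\text{for all }p\in C_i.\tag{4}$$

The *label* of measurement $i$ records which alternative in (3) holds.

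#### 3.2.2 $\theta$ and $\lambda_i$ updates

Put $w_i=v_i-\bar v=-(1+\beta)(\lambda_i-\bar\lambda)$ and $z_i=x_i-\bar x=w_i-(g_i-\bar g)$. The multiplier step gives

$$w_i^+=w_i-(1+\beta)z_i=-\beta w_i+(1+\beta)(g_i-\bar g).\tag{5}$$

Call a state *balanced* if $\bar\lambda=(\mu/\rho)\theta$. By (2), every state with $t\ge1$ is balanced. A balanced state is determined by $(\theta,w)$, and it satisfies

$$v_i=\theta+w_i,\qquad\theta^+=\theta-\alpha\bar g,\qquad e^2=\|\bar g\|^2+\|z\|_N^2.\tag{6}$$

Define

$$\|(\theta,w)\|_*^2=\|\theta\|^2+\frac{\alpha}{1+\beta}\|w\|_N^2,\qquad E_p=\|(\theta-p,w)\|_*^2,\qquad J_p=\frac1N\sum_i\langle g_i,x_i-p\rangle.$$

**Lemma 2** *For every balanced state and every $p$,*
$$E_p^+\le E_p-\tau e^2-2\alpha J_p.\tag{7}$$
*If $J_p\ge0$ and $g_j=0$, then also*
$$\|v_j^+-p\|\le\beta\|v_j-p\|+(1-\beta)\,q\sqrt{E_p}.\tag{8}$$

**Proof** Separating means from deviations gives

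$$J_p=\langle\bar g,\theta-p\rangle-\|\bar g\|^2+\langle w,z\rangle_N-\|z\|_N^2.\tag{9}$$

Expand $E_p^+$ using (5) and (6), and substitute (9). This yields

$$E_p^+-E_p=-2\alpha J_p-\alpha(2-\alpha)\|\bar g\|^2-\alpha(1-\beta)\|z\|_N^2,$$

which implies (7).

Now let $J_p\ge0$. Since $\langle w,z\rangle_N-\|z\|_N^2\le\|w\|_N^2/4$, identity (9) gives $\langle\bar g,\theta-p\rangle\ge\|\bar g\|^2-\|w\|_N^2/4$. As $\alpha\le1$,

$$\|2\theta^+-\theta-p\|^2=\|\theta-p-2\alpha\bar g\|^2\le\|\theta-p\|^2+\alpha\|w\|_N^2\le(1+\beta)E_p.$$

If $g_j=0$, then (5), (6) and $(1+\beta)/\alpha=1+2\beta$ give

$$v_j^+-p=-\beta(v_j-p)+(1+\beta)(2\theta^+-\theta-p).$$

The triangle inequality proves (8). ∎

The proof of (7) uses only the linear relations among $\theta,w,x,g$. It therefore applies to the difference of two steps as well.

**Lemma 3** *Let $r+qD<\Delta(p)$. Suppose that the state at time $t_0$ is balanced, with $\sqrt{E_p}\le D$ and $\|v_j-p\|\le qD$ for all $j\notin\mathcal I(p)$. Then both bounds hold at all later times, and $\sum_{t\ge t_0}e_t^2\le D^2/\tau$.*

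**Proof** For $j\notin\mathcal I(p)$ we have $\delta_j(v_j)\ge\Delta(p)-qD>r$, so $g_j=0$. Together with (4), this gives $J_p\ge0$. Inequalities (7) and (8) then preserve the two bounds. Induct on $t$ and sum (7). ∎

### 3.3 Convergence

We say that a run of (2) *settles at $\theta^*$* if the following hold.

- **(S1)** The sequence $\theta^t$ and all $\theta_i^t$ converge to $\theta^*$, all $\lambda_i^t$ converge, and the limit is a fixed point of (2).
- **(S2)** For all large $t$, $\{i:\theta_i^t\in C_i\}=\mathcal I(\theta^*)$.
- **(S3)** $\Delta(\theta^*)\ge r$. In particular, $\theta^*$ maximizes consensus over the open ball of radius $r$ around it.
- **(S4)** If the sets $C_i$ with $i\in\mathcal I(\theta^*)$ are all polyhedral, or have a common interior point, then the convergence is R-linear.

Property (S1) contains the convergence and stationarity conclusions of [1]. For residuals (1), a common interior point exists whenever some estimate has positive denominators and $f_i<\varepsilon$ for all $i\in\mathcal I(\theta^*)$.

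**Lemma 4** *If $\theta^t$ is bounded and $e_t\to0$, then the run settles.*

**Proof** *Labels.* By (3), a change of label between $\theta_i^t$ and $\theta_i^{t+1}$ forces $\|\theta_i^{t+1}-\theta_i^t\|\ge r$. For $t\ge2$, insert $\theta^t$ and $\theta^{t-1}$ into this difference and use $\|\theta^t-\theta^{t-1}\|\le e_{t-1}$. The number $k_t$ of such changes satisfies

$$k_tr^2\le\sum_i\|\theta_i^{t+1}-\theta_i^t\|^2\le3N(e_t^2+2e_{t-1}^2).\tag{10}$$

Hence the labels are eventually constant. Let $A$ be the final set of inlier labels, and $C_A=\bigcap_{i\in A}C_i$, which is $\mathbb R^m$ if $A$ is empty. From then on, the state $s^t=(\theta^t,w^t)$ follows the continuous map $T$ defined by $x_i=P_iv_i$ for $i\in A$ and $x_i=v_i$ otherwise. By (5) and (6), $\|s^{t+1}-s^t\|_*\le2e_t$.

*Convergence.* At a fixed point $s'$ of $T$ we have $\bar g'=0$ and $z'=0$. Also $\langle g_i-g_i',x_i-x_i'\rangle\ge0$ for every $i$. For $i\in A$ this is the projection inequality, and for $i\notin A$ we have $g_i=g_i'=0$. Applying (7) to the difference, with $p=0$, gives for large $t$

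$$\|s^{t+1}-s'\|_*^2\le\|s^t-s'\|_*^2-\tau e_t^2.\tag{11}$$

Any cluster point $p$ of $\theta^t$ lies in $C_A$, because $\delta_i(\theta^t)\le\sqrt Ne_t$ for $i\in A$. Thus $(p,0)$ is a fixed point of $T$, and (11) bounds $s^t$. A cluster point of $s^t$ is fixed by $T$, since the steps vanish. Using it in (11) shows that the whole sequence converges.

It follows that the multipliers converge and that $\theta_i^t\to\theta^*$. Lower semicontinuity of $\Phi_i$ lets us pass to the limit in the first line of (2), which proves (S1). Passing to the limit in (3) gives $\theta^*\in C_i$ for $i\in A$ and $\delta_i(\theta^*)\ge r$ otherwise. This proves (S2) and (S3).

*Rate.* Let $F_t$ be the squared $\|\cdot\|_*$-distance from $s^t$ to $\operatorname{Fix}T$. By (11), $F_{t+1}\le F_t-\tau e_t^2$. It suffices to show that $F_t=O(e_t^2)$, because then $F_t$, $e_t$ and the step lengths decay geometrically.

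In the polyhedral case, $\mathrm{Id}-T$ is piecewise affine. Robinson's theorem [15] states that, for such a map $M$ with a zero, $\operatorname{dist}(s,M^{-1}(0))\le c\|M(s)\|$ for some constant $c$ whenever $\|M(s)\|$ is small enough. This is the required bound.

In the other case, let $C_A$ contain the closed ball with centre $o$ and radius $\varsigma>0$. Put $\ell=\sqrt Ne$, which we may assume positive. For $i\in A$, the point $(\varsigma\theta+\ell o)/(\varsigma+\ell)$ is a convex combination of $x_i$ and $o+\varsigma(\theta-x_i)/\ell$. Both lie in $C_i$, so

$$\operatorname{dist}(\theta,C_A)\le\ell\|\theta-o\|/\varsigma=O(e).$$

Next, apply (4) at $o+\varsigma g_i/\|g_i\|$ whenever $g_i\ne0$. This gives

$$\frac{\varsigma}{N}\sum_i\|g_i\|\le J_o=\langle\bar g,\theta-o\rangle+\frac1N\sum_i\langle g_i,x_i-\theta\rangle\le(\|\theta-o\|+r)\,e.$$

Hence $\|w\|_N\le\|z\|_N+\|g\|_N=O(e)$. Since $C_A\times\{0\}\subseteq\operatorname{Fix}T$, we conclude that $F_t=O(e_t^2)$. ∎

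**Theorem 1** *Let $\rho>2\mu$. Start (2) from $\theta^0$, either with $\lambda_i^0=0$ as in [1], or with $\lambda_i^0=(\mu/\rho)\theta^0$. Put $\eta=2\beta\|\theta^0\|$ in the first case and $\eta=0$ in the second. Suppose that some $p$ satisfies*

$$r+qD<\Delta(p),\qquad\text{where }D=\|\theta^0-p\|+\eta.\tag{12}$$

*Then:*

*(a) The run settles at some $\theta^*$, and $\|\theta^t-p\|\le D$ for all $t$.*

*(b) $\sum_{t\ge1}e_t^2\le D^2/\tau$, and at most $9ND^2/(\tau r^2)$ label changes occur after the second iteration.*

*(c) $\mathcal I(\theta^*)\subseteq\mathcal I(p)$, with equality if $D<r$.*

*For $\mu=0$, a point $p$ satisfying (12) exists exactly when $\rho>\Gamma(\theta^0)^{-2}$.*

**Proof** The second initialization is balanced, with $w=0$ and $v_j=\theta^0$, so Lemma 3 applies at time 0.

For the first initialization, all $v_i^0$ equal $v=(1+\beta)\theta^0$. Compare it with the balanced run started at $(v,0)$. That run has the same first sub-problems, so we let it choose the same $\theta_i^1$. It satisfies Lemma 3 with $D'=\|v-p\|\le D-\beta\|\theta^0\|$. After one step, the two runs have the same $w$, and their estimates differ by $\alpha\beta\theta^0$. This shift adds at most $\beta\|\theta^0\|$ to $\sqrt{E_p}$ and to each $\|v_j-p\|$. Hence the actual run satisfies Lemma 3 at time 1 with the constant $D$.

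Lemmas 3 and 4 now give (a) and the first part of (b). Summing (10) over $t\ge2$ gives the second part.

Since $\|\theta^*-p\|\le D<\Delta(p)$, we have $\mathcal I(\theta^*)\subseteq\mathcal I(p)$. If $D<r$, each $i\in\mathcal I(p)$ has $\delta_i(\theta^*)<r$, and (S3) forces $\theta^*\in C_i$. The last claim follows from the definition of $\Gamma$. ∎

Taking $p=\theta^0$ shows that (12) holds for all sufficiently large $\rho$, which recovers the theorem of [1]. Other choices of $p$ certify an actual improvement. For example, let $\mu=0$ and let $p$ be globally optimal, with $\|\theta^0-p\|<\Delta(p)/2$. Then every penalty with

$$\|\theta^0-p\|<\rho^{-1/2}<\Delta(p)-\|\theta^0-p\|$$

produces a globally optimal limit.

**Corollary 1** *If all $C_i$ are polyhedral and*
$$\rho\ge\max\{10\mu,\ \mu+49(1+2\kappa)^{2m}/\gamma^2\},$$
*then (2) settles from every $\theta^0$ and every choice of $\lambda_1^0,\dots,\lambda_N^0$.*

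**Proof** Here $\beta\le1/9$, so $q<1.32$ and $1+3q^2<7$. By (4) and (5),

$$\limsup_t\max_i\|w_i^t\|\le\frac{2(1+\beta)r}{1-\beta}\le2qr.$$

Choose $t_0\ge1$ with $\max_i\|w_i^{t_0}\|\le3qr$. Lemma 1 with $Q=2$ gives $p$ such that $\Delta(p)\ge2\|\theta^{t_0}-p\|+7r$. Lemma 3 then applies with $D=\|\theta^{t_0}-p\|+3qr$, and Lemma 4 finishes the proof. ∎

### 3.4 Main algorithm

The threshold in Theorem 1 is not known in advance. The implementation in [1] raises $\rho$ at every iteration, which drives the radius in (S3) to zero. Algorithm 1 raises it only when the accumulated residual or the displacement exceeds a budget.

**Algorithm 1** ADMM with a tested penalty.

```
Require: start θ, penalty ρ > 2μ, rate σ > 1, budget R > 0.
for stage k = 0, 1, 2, ... do
    θ[k] ← θ;  λ_i ← (μ/ρ)θ for all i;  S ← 0
    repeat
        Perform one step of (2);  S ← S + e²
    until τS > R²  or  ‖θ − θ[k]‖ > 2R
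    ρ ← σρ
end for
```

We write $\rho_k,r_k,q_k,\tau_k$ for the parameters of stage $k$.

**Theorem 2** *Let the closed convex sets $C_i$ be semialgebraic, as they are in (1). For every $\theta^0$, $\rho_0>2\mu$, $\sigma>1$ and $R>0$, Algorithm 1 raises the penalty a finite number $K$ of times, and its last stage settles at some $\theta^*$. For every $\zeta>0$, at most $(K+1)\big(1+R^2/(\tau_0\zeta^2)\big)$ iterations have $e_t>\zeta$.*

*If the sets are polyhedral, put $G_0=\min\{\gamma,R\}(1+q_0\kappa)^{-m}$. Then, independently of $\theta^0$,*

$$K\le1+\max\{0,\,2\log_\sigma(r_0/G_0)\},\qquad\Delta(\theta^*)\ge\min\{r_0,\,G_0/\sqrt{2\sigma}\}.$$

**Proof** Note that $q_k\le q_0$, $\tau_k\ge\tau_0$ and $r_k\le r_0\sigma^{-k/2}$. Define

$$G(\theta)=\sup_p\big(\min\{\Delta(p),R\}-q_0\|\theta-p\|\big).$$

Suppose that $r_k<G(\theta[k])$. Then some $p$ satisfies $r_k+q_kD<\min\{\Delta(p),R\}$, where $D=\|\theta[k]-p\|$. Lemma 3 gives $\tau_kS\le D^2<R^2$ and $\|\theta-\theta[k]\|\le2D<2R$ throughout the stage. Therefore

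$$\text{stage }k\text{ can end only if }r_k\ge G(\theta[k]).\tag{13}$$

The function $G$ is finite and Lipschitz, and taking $p=\theta$ shows that it is positive. It is semialgebraic by the Tarski–Seidenberg theorem. A continuous semialgebraic function on $\mathbb R^m$ is bounded by $c(1+\|\theta\|^2)^n$ for some $c$ and $n$ [16, Prop. 2.6.2]. We apply this to $1/G$.

Each step moves $\theta$ by at most $r_0$, so $\|\theta[k]\|\le\|\theta^0\|+k(2R+r_0)$. Thus $G(\theta[k])$ is bounded below by the reciprocal of a polynomial in $k$, while $r_k$ decays geometrically. By (13), some stage never ends. In that stage $\theta^t$ is bounded and $\sum e_t^2<\infty$, so Lemma 4 applies.

Within any stage, excluding its final step if there is one, $\sum e_t^2\le R^2/\tau_0$. This gives the iteration bound.

For polyhedral sets, Lemma 1 gives $G\ge G_0$ everywhere. If $K\ge1$, then $r_{K-1}\ge G_0$ by (13), which bounds $K$. Moreover, $r_K^2\ge r_{K-1}^2/(2\sigma)$ because $\rho_{K-1}>2\mu$. Property (S3) now gives the clearance bound. ∎

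### 3.5 Recovery from distant starting points

In Theorem 1, the outliers of $p$ never act on the iterates. The next result allows them to act, provided that they are outweighed at each scale. For $s>0$, put

$$\psi_s(\delta)=\max\{0,\min\{\delta,s-\delta\}\},\qquad n_p(s)=|\{j:0<\delta_j(p)\le5s\}|.$$

**Theorem 3** *Let $\mu=0$ and $1<\sigma\le3/2$. Suppose that $p$ and the parameters satisfy $r_0\ge\max\{\|\theta^0-p\|/2,\ \Delta(p)/7\}$ and $R\ge3r_0$. Assume the dominance condition*

$$\sum_i\psi_s(\delta_i(\theta))^2>20s^2n_p(s)\quad\text{whenever }\ \frac{\Delta(p)}7\le s\le r_0\ \text{ and }\ s\le\|\theta-p\|\le2s.\tag{14}$$

*Then Algorithm 1 has finitely many stages, and the last settles at some $\theta^*$ with $\mathcal I(\theta^*)\supseteq\mathcal I(p)$. In particular, if $p$ is globally optimal, so is $\theta^*$.*

**Proof** Consider a stage with radius $r\in[\Delta(p)/7,r_0]$ that starts with $E_p\le4r^2$. The first stage has these properties. By (5), $\|w\|_N\le r$ and $\|w_i\|\le2r$ throughout the stage.

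Suppose that $E_p\le4r^2$ at some step. If $j\notin\mathcal I(p)$ and $g_j\ne0$, then $x_j\in C_j$, so

$$\delta_j(p)\le\|p-\theta\|+\|w_j\|+\|g_j\|\le5r.$$

By (4), $\langle g_j,x_j-p\rangle\ge\langle g_j,P_jp-p\rangle\ge-5r^2$. Hence (7) gives

$$E_p^+\le E_p-e^2+B,\qquad B=10r^2n_p(r)/N.$$

By (3), $\|x_i-\theta\|\ge\psi_r(\delta_i(\theta))$ for every $i$. Also, (14) and $\psi_r\le r/2$ imply $B<r^2/8$. There are two cases.

- If $E_p\ge2r^2$, then $r\le\|\theta-p\|\le2r$. Condition (14) gives $e^2>2B$, so $E_p^+\le E_p-e^2/2$.
- If $E_p<2r^2$, then $E_p^+<17r^2/8$.

Thus $E_p\le4r^2$ throughout the stage, and the bound $E_p\le17r^2/8$ persists once it is reached. The displacement is at most $4r<2R$, so the displacement test never fires. As long as $E_p>17r^2/8$, the first case gives $S\le8r^2<R^2$. The stage can therefore end only with $E_p\le17r^2/8$.

If $5r<\Delta(p)$, then $B=0$ and $S\le4r^2$, so the stage never ends. Hence a stage that ends is followed by one with radius $r'=r/\sqrt\sigma\ge\Delta(p)/7$ and initial energy at most $17r^2/8\le4r'^2$. The argument thus applies to every stage, and there are finitely many.

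The last stage settles by Lemma 4. For its radius $r$, (S3) makes the left side of (14) vanish at $\theta^*$. Since $\|\theta^*-p\|\le2r$, this forces $\|\theta^*-p\|<r$. Applying (S3) again gives $\mathcal I(p)\subseteq\mathcal I(\theta^*)$. ∎

## 4 Examples

In Secs. 4.1 and 4.2, ties are broken in favour of the inlier label, which preserves symmetry.

### 4.1 Sharpness of the threshold

Fix $h>0$, and take $m=1$, $N=2$, $f_\pm(\theta)=|\theta\mp(h+\varepsilon)|$ and $\theta^0=\lambda_i^0=0$. The two sets are disjoint and lie at distance $h$ from the origin, so $\Delta(0)=\Gamma(0)=h$. Theorem 1 with $p=0$ gives convergence whenever $r<h$.

If $r>h$, symmetry keeps $\theta^t=0$, whereas (3) gives $|\theta_i^t|\ge\min\{h,r-h\}$ for all $t\ge1$. The auxiliary variables never approach the estimate. Within the range $\rho>2\mu$, the threshold $\mu+h^{-2}$ is therefore exact for this instance. In particular, for $\mu=0$, no smaller function of $\Gamma(\theta^0)$ can replace $\Gamma(\theta^0)^{-2}$.

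### 4.2 Quasi-convex residuals with no uniform threshold

Take $\theta=(u,y)$, $\varepsilon=1$ and

$$f_\pm(\theta)=\frac{\|(2,\,u\mp y)\|}{u\pm y},\qquad C_\pm=\{u>0,\ \pm y\ge1/u\}.$$

Given any $\rho>2\mu$, start at $(u_0,0)$ with $u_0>1/r$ and zero multipliers. Symmetry gives $\theta^t=(u_t,0)$. Since $C_\pm+(1,0)\subseteq C_\pm$, inequality (4) shows that every $g_i$ has nonpositive first coordinate. Hence $u_t$ is nondecreasing. For $t\ge1$ this follows from (6). For the first step it follows from $\theta^1=\alpha(1+\beta)\theta^0-\alpha\bar g$ and $\alpha(1+\beta)\ge1$.

A common limit of $\theta^t$ and the $\theta_i^t$ would satisfy $0<\delta_\pm\le1/u_0<r$, contradicting (3). So no fixed $\rho>2\mu$ works for all starting points on these data. Algorithm 1 converges from all of them by Theorem 2.

### 4.3 Increase of the Lagrangian

Take $\mu=0$, $C_1=[0,1]$, $C_2=[-1,1]$ and any $\rho\ge1$. Start with $\theta^0=\theta_i^0=-h$ and zero multipliers, where $h=0.9r$. Initially $\mathcal L_\rho=1$. One step gives $(\theta_1,\theta_2,\theta)=(0,-h,-h/2)$ and $\lambda_1=-\lambda_2=h/2$, so $\mathcal L_\rho=3\rho h^2/2=1.215$.

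Theorem 1 applies here with $p=0$. It therefore cannot be obtained from monotonicity of the Lagrangian, which is the route taken in [1].

### 4.4 Linear regression with gross outliers

Let $f_i(\theta)=|a_i^T\theta-y_i|$ with $\|a_i\|=1$. Suppose that, for every unit vector $u$, at least $L$ inliers of $p$ satisfy $\xi\le|a_i^Tu|\le1/4$, where $\xi>0$. Suppose also that $28\varepsilon/\xi\le\Delta(p)<\infty$ and that $p$ has fewer than $L\xi^2/80$ outliers, which are otherwise arbitrary.

Every inlier of $p$ satisfies

$$|a_i^T(\theta-p)|-2\varepsilon\le\delta_i(\theta)\le|a_i^T(\theta-p)|.$$

For $s\ge\Delta(p)/7$ and $s\le\|\theta-p\|\le2s$, at least $L$ measurements therefore have $\xi s/2\le\delta_i(\theta)\le s/2$. The left side of (14) is at least $L\xi^2s^2/4$, so (14) holds at every such scale. With the parameters of Theorem 3, Algorithm 1 recovers all inliers of $p$ from an arbitrarily distant start.

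## 5 Conclusions

For closed convex inlier sets, we gave an explicit and worst-case sharp penalty threshold for the ADMM iteration of [1]. Above it, the consensus set is identified in finitely many steps and the limit has a guaranteed optimality radius. The rate is linear for polyhedral or strictly feasible final inlier sets. For semialgebraic sets, a tested penalty gives the same conclusions without knowledge of the threshold.

The results have limits. The uniform polyhedral threshold is exponential in the dimension, and we do not know whether this is necessary. The constants in Theorem 3 are conservative. Outside the hypotheses of Theorem 1(c) with $D<r$ and of Theorem 3, we do not prove that the final consensus is as large as the initial one or that of any other prescribed estimate.
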